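# On the structure of the intrinsic complexity of learning recursive functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Kinber, Papazian, Smith and Wiehagen traced the intrinsic complexity of learning to two sources, one topological and one algorithmic. We determine how far these sources are independent and how complicated the resulting order is. For each $k$ there is a hardest recursively enumerable (r.e.) class with at most $k$ accumulation points. At the next topological level the independence ends: an r.e. class is already $EX$-complete if it is hard for the r.e. classes whose accumulation points form a discrete set. A refinement shows that the number of accumulation points is definable from the reducibility alone. We deduce that the theory of the degrees of r.e. classes is recursively isomorphic to true first-order arithmetic. We also prove that the theory of all degrees is recursively isomorphic to true second-order arithmetic, and that classes learnable with two mind changes realize every $\Sigma_4$ preorder. The level $\Sigma_4$ is optimal for r.e. classes.

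## 1. Introduction

In Gold's model of learning [5], a machine receives the values of a recursive function one after another and must settle on a program for that function. Two classes that are both learnable in this sense may still differ in difficulty. Freivalds, Kinber and Smith [4] proposed to compare them by reductions, and called the resulting notion intrinsic complexity.

Jain, Kinber, Papazian, Smith and Wiehagen [8] described the top of this order: a learnable class is complete iff it has an r.e. subclass without isolated points. Below the top they found incomparable classes. Their basic pair consists of a convergent sequence with its limit and a discrete class encoding the halting problem. They took this as evidence that topological and algorithmic complexity cannot replace one another, and that the order is richer than the mind change hierarchy. How far does the independence go, and how rich is the order? We answer both questions.

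The independence holds as long as accumulation points can be counted. We exhibit one discrete r.e. class to which all discrete r.e. classes reduce, and a similar class for each finite number of accumulation points. One level higher the situation reverses. Suppose that an r.e. class is hard for all r.e. classes whose accumulation points are isolated from each other. Then it is complete. So algorithmic complexity on two topological levels forces density. This leads to a list of all dichotomies of the form "either $A$ reduces to $W$, or $W$ reduces to $V$". They are given by counting functions and by counting accumulation points, and there are no others.

The order itself is as complicated as its definition permits. The degrees of r.e. classes interpret true first-order arithmetic, and the degrees of all learnable classes interpret true second-order arithmetic. Reducibility between r.e. classes is a universal $\Sigma_4$ preorder.

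The closest earlier results are the incomparability theorems of [8] and, for language learning, the embedding of finite partial orders by Jain and Sharma [10]. Later work characterized particular degrees of language classes [9], treated uniform learning [13], and proposed other reducibilities [3]. Beros [2] classified index sets of learnable families. To our knowledge, neither theory considered here was known to be undecidable. Analogous results exist for many-one degrees [11] and for r.e. equivalence relations [1]. Borrowed methods are credited where they are used.

Section 2 fixes notation. Section 3 presents the hardest classes with finitely many accumulation points. Section 4 characterizes completeness and lists the dichotomies. Section 5 determines the complexity of the order, and Section 6 discusses what remains open.

## 2. Preliminary definitions and notation

A *class* is a non-empty set of total recursive functions. We identify functions with their sequences of values and write concatenation as juxtaposition. For a string $\sigma$, the *cone* $U[\sigma]$ consists of the members of $U$ extending $\sigma$.

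An *accumulation point* of $U$ is a member of $U$ that is not isolated in $U$. Unlike [8], we use this term only for members. The set of these points is $U'$. A class is *discrete* if $U'=\emptyset$ and *dense* if $U'=U$. It is *r.e.* if it can be listed as a uniformly recursive sequence $u_0,u_1,\dots$. An infinite r.e. class has such a list without repetitions.

Let $\varphi$ be an acceptable numbering and $K$ the halting problem. Let $\Phi$ be a step-counting measure with $\Phi_e(x)\geq\varphi_e(x)$ whenever the computation halts. Fix an effective list $\Theta_0,\Theta_1,\dots$ of the recursive operators, acting on total functions. We use standard recursion theory from [12]. In particular, the $\Sigma_2$ sets are those that are r.e. in $K$.

A sequence of programs is *admissible* for $f$ if it is eventually constant and its final value computes $f$. A class is in $EX$ if some machine produces an admissible sequence from each member. It is in $EX_m$ if this can be done with at most $m$ mind changes. Put $EX_*=EX$. Every r.e. class is in $EX$ [5].

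**Definition 2.1** [4,8]. For $U,V\in EX$, write $U\leq V$ if there are recursive operators $\Theta,\Xi$ such that, for each $f\in U$, we have $\Theta(f)\in V$ and $\Xi$ turns every admissible sequence for $\Theta(f)$ into one for $f$.

Mutual reducibility is written $\equiv$, and its equivalence classes are *degrees*. A class is *hard for* $EX_m$ if every class in $EX_m$ reduces to it. It is *complete* if it is hard for $EX$. Let $FINSUP_m$ be the class of functions having between $1$ and $m+1$ non-zero values.

**Theorem 2.1** [8, Theorems 3.4 and 4.1]. *For $m\in\mathbb N$, the class $FINSUP_m$ belongs to $EX_m$ and is hard for $EX_m$. A class in $EX$ is complete iff it has an r.e. dense subclass.*

The sum $U_0\oplus\dots\oplus U_{k-1}$ is $\{if\mid i<k,\ f\in U_i\}$, and $k\cdot U$ is the sum of $k$ copies of $U$. Finite sums respect $\leq$. If a class is cut into finitely many disjoint cones and a remainder, it is equivalent to the sum of the non-empty parts. These parts are r.e. if the class is. Define
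$$CONST=\{k^\infty\mid k\in\mathbb N\},\qquad SEQ=\{0^\infty\}\cup\{0^k10^\infty\mid k\in\mathbb N\}.$$
Interleaving gives $CONST\oplus CONST\equiv CONST$ and $SEQ\oplus CONST\equiv SEQ$.

The first lemma is implicit in [8].

**Lemma 2.1.**
1. *The first operator of a reduction $U\leq V$ is one-one on $U$. It maps $U'$ into $V'$ and $U''$ into $V''$.*
2. *If $U$ is r.e. and $\Theta$ maps $U$ one-one into $V$, then $U\leq V$.*

**Proof.** An admissible sequence determines its function, which gives injectivity. The rest of part 1 follows from continuity.

For part 2, let $p$ be the hypothesis at time $s$. Output a fixed program for $u_i$, where $i\leq s$ is least such that no conflict between $\varphi_p$ and $\Theta(u_i)$ appears within $s$ steps. If there is none, output $0$. On an admissible sequence for $\Theta(f)$, this converges to a program for $f$. □

**Lemma 2.2.** *Let $k\geq1$.*
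1. *For r.e. $U$, we have $CONST\leq U$ iff $U$ is infinite, and $k\cdot SEQ\leq U$ iff $|U'|\geq k$.*
2. *If $U\leq k\cdot SEQ$ and $j=|U'|$, then $U\leq j\cdot SEQ\oplus CONST$.*

*Hence an r.e. class below $k\cdot SEQ$ is finite, or equivalent to $CONST$, or equivalent to some $j\cdot SEQ$.*

**Proof.** In part 1, necessity follows from Lemma 2.1. A list without repetitions gives $CONST\leq U$. Given $k$ accumulation points, choose disjoint cones around them. For each such point $g$, search its cone for members $g_0,g_1,\dots$ that leave $g$ at strictly increasing positions. The map $0^\infty\mapsto g$, $0^i10^\infty\mapsto g_i$ is given by a recursive operator.

For part 2, at most $k$ isolated points of $U$ are sent to accumulation points. Cut them off. The rest maps into the $j$ summands containing the images of $U'$, together with the isolated points of the other summands. Those isolated points and the finitely many points cut off can all be placed in one copy of $CONST$. □

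We also need a standard device for enumerating classes.

**Lemma 2.3.** *Let $b_0,b_1,\dots$ be uniformly recursive. Suppose that every initial segment of every $b_i$ has an extension in the r.e. class $P$. If $S$ is $\Sigma_2$, then $P\cup\{b_i\mid i\in S\}$ is r.e., uniformly in $S$.*

**Proof.** Write $i\in S$ as $\exists x\forall y\,Q(i,x,y)$ with $Q$ recursive. List $P$. For each pair $(i,x)$, also list a function that copies $b_i$ until some $y$ refutes $x$, and then continues as a member of $P$. □

## 3. Natural examples of hardest classes

Our basic class lets a branch split whenever a computation halts. Every string $(e)$ of length one is *live*. If $\sigma$ is live, begins with $e$, and $t=\Phi_e(\sigma)$ is finite, then $\sigma0^t2$ and $\sigma0^t3$ are live. For live $\sigma$ beginning with $e$, put
$$d_\sigma=\begin{cases}\sigma0^t10^\infty&\text{if }\Phi_e(\sigma)=t<\infty,\\ \sigma0^\infty&\text{otherwise.}\end{cases}$$
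Let $HALT=\{d_\sigma\mid\sigma\text{ live}\}$. This class is r.e. It is discrete, because $d_\sigma$ is isolated by $\sigma0^t1$ in the first case and by $\sigma$ in the second.

**Lemma 3.1.** *Given an enumeration of a discrete r.e. set $U$ of functions, possibly empty, and a partial recursive function $\rho$, one can effectively find arbitrarily large $e$, each with an operator $\Theta$, such that:*
1. *if $\rho(e)$ is undefined, then $e0^\infty\in HALT$;*
2. *if $\rho(e)=r$, then $\Theta$ maps $U$ one-one into $HALT[e0^r]$.*

**Proof.** Replacing $f$ by $0^{f(0)}10^{f(1)}1\cdots$, we may assume that $U$ is $\{0,1\}$-valued. Call $\tau$ *branching* if both $\tau0$ and $\tau1$ have extensions in $U$. Enumerate the branching strings without repetition, at most one per stage. Write $[\tau]$ for the set of all binary sequences extending $\tau$.

The following procedure *releases* strings. By the Recursion Theorem, it may use an arbitrarily large index $e$ such that $\varphi_e(\sigma)$ simulates the procedure until $\sigma$ is released, and then outputs $\rho(e)$. After releasing $\sigma$, the procedure can therefore compute $\Phi_e(\sigma)$.

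First compute $r=\rho(e)$. Release $(e)$ and compute $t=\Phi_e((e))\geq r$. From now on, maintain a finite partition of $\{0,1\}^{\mathbb N}$ into clopen *cells*, labelled by distinct live strings not yet released. Start with one cell, labelled $e0^t2$.

When a branching string $\tau$ appears, treat each cell $X$ that meets both $[\tau0]$ and $[\tau1]$. Release its label $\sigma$ and compute $t=\Phi_e(\sigma)$. Replace $X$ by $X\setminus[\tau1]$ and $X\cap[\tau1]$, labelled $\sigma0^t2$ and $\sigma0^t3$.

At stage $s$, the operator $\Theta$ on input $f$ outputs $\sigma0^{\min(s,\Phi_e(\sigma))}$, where $\sigma$ labels the cell of $f$. These outputs extend one another.

Part 1 holds because nothing is released if $\rho(e)$ is undefined. For part 2, let $f\in U$. Since $f$ is isolated, only finitely many of its initial segments are branching. After these have appeared, the cell of $f$ contains no sequence that leaves $f$ at one of them. Every other branching string, and every other member of $U$, leaves $f$ at one of them. So the cell is never split again, and $f$ is its only member from $U$. Its label $\sigma$ is never released, whence $\Theta(f)=d_\sigma$. Different members of $U$ receive different final labels. □

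Let $H=\{0^\infty\}\cup\{0^n1d\mid n\in\mathbb N,\ d\in HALT\}$. Put $HALT_0=HALT$, and $HALT_k=k\cdot H$ for $k\geq1$.

**Theorem 3.1.** *An r.e. class has at most $k$ accumulation points iff it reduces to $HALT_k$.*

**Proof.** The class $HALT_k$ has exactly $k$ accumulation points, which gives one direction. For discrete classes the other is Lemma 3.1 with $\rho$ constantly zero.

Suppose $U'=\{g\}$. Let $U_n$ consist of the members that first differ from $g$ at $n$. These sets are discrete and uniformly r.e., so Lemma 3.1 uniformly gives one-one maps $\Psi_n\colon U_n\to HALT$. Send $g$ to $0^\infty$ and $f\in U_n$ to $0^n1\Psi_n(f)$. Thus $U\leq H$. In general, cut $U$ into parts with one accumulation point each. □

The class $HALT$ is not below any $k\cdot SEQ$. Otherwise Lemma 2.2 would give $HALT\leq CONST$. Given $e$, we could find $r$ such that the first $r$ values of $d_{(e)}$ determine its image. By injectivity, $\Phi_e((e))$ would then be either less than $r$ or infinite. This would decide the halting problem.

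We will also need that a copy of $HALT$ can be kept away from finitely many accumulation points.

**Lemma 3.2.** *If $V'$ is finite and $HALT\leq V$, then $HALT\leq V[\eta]$ for some $\eta$ that no member of $V'$ extends.*

**Proof.** Let $\Psi$ be the first reducing operator. Let $\rho(e)$ search for $r$ such that $\Psi$, on input $e0^r$, outputs a string $\eta$ that no member of $V'$ extends. Apply Lemma 3.1 with $U=HALT$ to get $|V'|+1$ different numbers $e$.

If $\rho(e)$ is undefined, then $e0^\infty\in HALT$ and $\Psi(e0^\infty)\in V'$. By injectivity this cannot happen for all of them. For some $e$ and $r=\rho(e)$, therefore, $HALT\leq HALT[e0^r]\leq V[\eta]$. □

## 4. Characterizations of complete classes

Call $W$ *shallow* if $W''=\emptyset$, that is, if its accumulation points are isolated from each other. Theorem 3.1 might suggest that there is a hardest shallow r.e. class. In fact no incomplete r.e. class bounds them all, even if we keep only those that avoid a given class $A$.

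**Theorem 4.1.** *Let $m\in\mathbb N\cup\{*\}$. Let $V$ be an r.e. class that is not hard for $EX_m$. Let $A$ be an r.e. class that is not below any $k\cdot SEQ$. Then there is a shallow r.e. class $W\in EX_m$ with $W\not\leq V$ and $A\not\leq W$.*

**Proof.** We first choose a class $B$ and a set of *terminal* strings.

- For $m\in\mathbb N$, let $B=FINSUP_m$. A string is terminal if it has exactly $m+1$ non-zero entries and ends with one of them.
- For $m=*$, let $B=\{\sigma0^\infty,\ \sigma20^\infty\mid\sigma\in\{0,1\}^*\}$. The terminal strings are the strings $\sigma2$.

In both cases $B$ is an infinite r.e. class in $EX_m$, and it is hard for $EX_m$ by Theorem 2.1. Hence $B\not\leq V$. A terminal string $\sigma$ has just one extension in $B$, the *terminal function* $\sigma0^\infty$. Every initial segment of a member of $B$ extends to a terminal function.

List $B$ without repetitions as $b_0,b_1,\dots$. For $\ell\colon\mathbb N\to\mathbb N$, put
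$$W_\ell=\{wf\mid w\in\mathbb N,\ f\text{ terminal}\}\cup\{wb_i\mid w\in\mathbb N,\ i<\ell(w)\}.$$
We call the first value $w$ the *column*. The class $W_\ell$ is in $EX_m$, since a learner for $B$ can be applied to the remaining values. It is shallow, since each column has finitely many accumulation points. By Lemma 2.3 it is r.e. if the relation $i<\ell(w)$ is r.e. in $K$.

*Claim A.* If $\ell$ is zero almost everywhere, then $W_\ell\leq k\cdot SEQ$ for some $k$.

*Proof of Claim A.* Let $g_1,\dots,g_j$ be the functions $wb_i$ with $i<\ell(w)$. Choose disjoint cones around them. For input in the cone of $g_a$, output $a$, followed by zeros as long as the input agrees with $g_a$. For input outside these cones, first output $0$.

An input other than $g_1,\dots,g_j$ is eventually seen to differ from them all. It is then identified by reading its column and its terminal string. Complete the output to $a0^r10^\infty$, where $a$ is the value first output and $r$ is a sufficiently large number coding the input. This maps $W_\ell$ one-one into $(j+1)\cdot SEQ$. □

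*Claim B.* Given $e$ and such an $\ell$, the oracle $K$ can find a column $w$ with the following property: if $\ell'(w)=\ell(w)$, then $\Theta_e$ does not map $A$ one-one into $W_{\ell'}$.

*Proof of Claim B.* By Claim A, $\Theta_e$ does not map $A$ one-one into $W_\ell$. So at least one of the following holds:

1. $\Theta_e(f)(x)$ is undefined for some $f\in A$ and some $x$.
2. $\Theta_e(f)$ and $\Theta_e(g)$ have no conflict for some distinct $f,g\in A$.
3. $\Theta_e(f)$ is total and outside $W_\ell$ for some $f\in A$.

Witnesses for 1 and 2 can be recognized with $K$. Membership of a total function in $W_\ell$ is a Boolean combination of $\Sigma_1$ conditions: it equals one of the $g_a$, or its column is followed by a terminal string and only zeros after that. So $K$ provides a test on $f$ that correctly decides whether $\Theta_e(f)\in W_\ell$ whenever $\Theta_e(f)$ is total.

Search for a witness to 1 or 2, or for an $f$ that fails this test and has $\Theta_e(f)(0)$ defined. The search ends. In the first two cases return $0$. In the last return $\Theta_e(f)(0)$. □

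To obtain $W\not\leq V$ we use a form of Sacks' coding strategy (see [12]). Let $G(e,w,j)$ state that there are distinct $v_0,\dots,v_{j-1}\in V$ such that, for each $i<j$, the function $\Theta_e(wb_i)$ is defined below $j$ and is contained in $v_i$. This statement is $\Sigma_2$. It cannot hold for all $j$, since then $b\mapsto\Theta_e(wb)$ would map $B$ one-one into $V$.

We build $\ell$ with oracle $K$, starting from zero. The requirements, in the order $N_0,P_0,N_1,P_1,\dots$, are:

- $N_e$: $\Theta_e$ does not map $A$ one-one into $W_\ell$.
- $P_e$: $\Theta_e$ does not map $W_\ell$ one-one into $V$.

Initially all are *idle*. A requirement *needs attention* if it is idle, or if it is some $P_e$ owning a column $w$ and the $K$-enumeration has confirmed $G(e,w,\ell(w))$. At each stage, the first requirement needing attention acts.

- An idle $N_e$ finds a column by Claim B and ceases to be idle.
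- An idle $P_e$ takes a column not mentioned before and ceases to be idle.
- A $P_e$ owning $w$ increases $\ell(w)$ by one.

After any action, all later requirements become idle and give up their columns.

By induction, each requirement acts finitely often and is met. Suppose that all earlier requirements have stopped. Then $N_e$ acts once more. The column it finds never changes again, because later requirements take new columns. So $N_e$ is met.

Similarly, $P_e$ takes a final column $w$. It increases $\ell(w)$ until it reaches the first $j$ for which $G(e,w,j)$ is false, and then stops. The functions $wb_i$ with $i<j$ belong to $W_\ell$. If $\Theta_e$ mapped them one-one into $V$, then $G(e,w,j)$ would hold. So $P_e$ is met.

Each column is taken at most once, so every $\ell(w)$ is finite. The relation $i<\ell(w)$ is r.e. in $K$. Thus $W=W_\ell$ is as required. □

Taking $A=HALT$ gives a new characterization of completeness.

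**Theorem 4.2.** *An r.e. class is complete iff every shallow r.e. class reduces to it. It is hard for $EX_m$ iff every shallow r.e. class in $EX_m$ reduces to it.*

Classes with finitely many accumulation points would not suffice. By Theorem 3.1, they all reduce to the shallow class $\{wf\mid w\in\mathbb N,\ f\in H\}$.

Call a pair $(A,V)$ of r.e. classes a *dichotomy* if every r.e. class $W$ satisfies exactly one of $A\leq W$ and $W\leq V$.

**Theorem 4.3.** *Up to equivalence, the dichotomies are exactly:*
1. *the pairs with $|A|=k+1$ and $|V|=k$, for finite $k\geq1$;*
2. *the pairs $((k+1)\cdot SEQ,\ HALT_k)$, for $k\geq0$.*

*The second kind is distinguished by $V\not\leq A$.*

**Proof.** A finite class reduces to every class that is at least as large. This gives the first kind. Lemma 2.2 and Theorem 3.1 give the second. The last assertion holds because $HALT\leq HALT_k$, while $HALT$ is below no $j\cdot SEQ$.

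Conversely, let $(A,V)$ be a dichotomy. Taking $W=V$ shows that $A\not\leq V$, so $V$ is incomplete. By Theorem 4.1, $A$ is below some $k\cdot SEQ$, and Lemma 2.2 lists the possibilities. The class $A$ is not a singleton, since $A\not\leq V$. It is not equivalent to $CONST$, since $V$ would then be a finite class above all finite classes. In the remaining cases, $A$ occurs in our list and determines the degree of $V$. □

## 5. Intrinsic complexity versus arithmetical complexity

Let $\mathcal D$ be the partial order of all degrees, and let $\mathcal R$ be the suborder of degrees of r.e. classes. Their theories are taken in the first-order language with $\leq$ alone.

We begin with the reducibility itself. For r.e. classes given by lists $(u_i)$ and $(v_j)$, Lemma 2.1 shows that $U\leq V$ is a $\Sigma_4$ statement. Indeed, totality and injectivity of $\Theta_e$ on $U$ are $\Pi_2$. The condition that each $\Theta_e(u_i)$ has no conflict with some $v_j$ is $\Pi_3$. No further restriction holds.

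**Theorem 5.1.** *For every $\Sigma_4$ preorder $\preceq$ on $\mathbb N$, there are uniformly r.e. classes $U_i\in EX_2$ such that $U_i\leq U_j$ iff $i\preceq j$.*

**Proof.** The first step relativizes a theorem of Ianovski, Miller, Ng and Nies [7] on almost inclusion of r.e. sets. We include a proof.

*Claim.* There are uniformly $\Sigma_2$ infinite sets $S_i$ such that $S_i\setminus S_j$ is finite iff $i\preceq j$.

*Proof of Claim.* Write $a\preceq b$ as $\exists w\,Q(a,b,w)$ with $Q\in\Pi_3$. For $P\subseteq\{0,\dots,n\}$, call $(n,P)$ *closed* if there are no $a\in P$, $b\in\{0,\dots,n\}\setminus P$ and $w\leq n$ with $Q(a,b,w)$.

Closedness is $\Sigma_3$, so it has the form $\exists x\forall y$ followed by a $K$-recursive predicate. Let $Z$ consist of the triples $(n,P,t)$ in which $t$ codes the least witness $x$ together with the least refutations of all smaller ones. Then $Z$ is $\Pi_2$. Each closed pair has exactly one triple in $Z$, and other pairs have none.

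Let $S_i$ contain the codes of all triples except those $(n,P,t)\in Z$ with $i\leq n$ and $i\notin P$. These sets are infinite and uniformly $\Sigma_2$. If $Q(i,j,w)$ holds, every triple in $S_i\setminus S_j$ lies in $Z$ and has $n<\max(i,j,w)$. So there are finitely many. If $i\not\preceq j$, then for each $n\geq i,j$ the closed pair $(n,\{b\leq n\mid i\preceq b\})$ supplies an element of $S_i\setminus S_j$. □

Using $K$, choose finite intervals $I_0<I_1<\cdots$ such that:

- $|I_x|>\sum_{y<x}|I_y|$;
- $\min I_x$ exceeds every defined value $\varphi_e(k)$ with $e\leq x$ and $k\in\bigcup_{y<x}I_y$.

The sets $T_i=\bigcup_{x\in S_i}I_x$ are uniformly $\Sigma_2$. Put
$$\begin{aligned}U_i={}&\{0^\infty\}\cup\{0^{k+1}10^\infty\mid k\in T_i\}\\&\cup\{0^{k+1}10^s10^\infty\mid k,s\in\mathbb N\}\cup\{af\mid a\geq1,\ f\in SEQ\}.\end{aligned}$$
These classes are uniformly r.e. by Lemma 2.3. Their members have at most two non-zero values, so they are in $EX_2$.

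Suppose $i\preceq j$. Choose $n$ above the finite set $T_i\setminus T_j$. For $k<n$, replace the prefix $0^{k+1}1$ by the single value $k+1$. Replace a first value $a\geq1$ by $a+n$. Leave all other functions unchanged. This maps $U_i$ one-one into $U_j$.

Conversely, suppose that $\Theta$ reduces $U_i$ to $U_j$. Since $U_i''=U_j''=\{0^\infty\}$, it fixes $0^\infty$. By continuity and Lemma 2.1, for almost all $k\in T_i$ we have
$$\Theta(0^{k+1}10^\infty)=0^{h(k)+1}10^\infty,\qquad h(k)\in T_j.$$
Here $h$ is partial recursive and one-one on these $k$.

Consider a sufficiently large $x\in S_i\setminus S_j$. The set $h(I_x)$ avoids all later intervals by their choice. It avoids $I_x$ because $x\notin S_j$. The earlier intervals are too small to contain it. This contradiction shows that $S_i\setminus S_j$ is finite. □

Some recursive partial order embeds all countable partial orders. Hence every countable partial order embeds into the degrees of r.e. classes in $EX_2$.

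**Theorem 5.2.** *The structure $(\mathbb N,+,\times)$ is interpretable in $\mathcal R$ without parameters. The theory of $\mathcal R$ is recursively isomorphic to true first-order arithmetic.*

**Proof.** By Theorem 4.3, the set of pairs $((k+1)\cdot SEQ,HALT_k)$ is definable. So is $HALT$, the least second component. Let $\mathcal F$ consist of the degrees above $HALT$ and below some $HALT_k$. This set is definable too.

For $x\in\mathcal F$, let its *size* $\|x\|$ be its number of accumulation points. We have $\|x\|\leq\|y\|$ iff every $(k+1)\cdot SEQ$ below $x$ is below $y$. Thus $\mathcal F$ modulo equality of size is a definable copy of $(\mathbb N,\leq)$. It remains to define addition and multiplication.

A *germ* is an r.e. class with exactly one accumulation point. For germs $G_1,G_2$, write $G_1\sqsubseteq G_2$ if some cone around the accumulation point of $G_1$ reduces to $G_2$. By continuity this is a preorder. Let $\mathcal G$ be the associated partial order.

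An r.e. class with finitely many accumulation points determines a finite multiset over $\mathcal G$, by taking small cones around those points. Every finite multiset arises in $\mathcal F$: take the sum of its germs and $HALT$.

*Claim A.* For $x,y\in\mathcal F$, we have $x\leq y$ iff the entries of $x$ can be matched one-one with entries of $y$ that are at least as large in $\mathcal G$.

*Proof of Claim A.* Necessity follows from Lemma 2.1 and continuity. For sufficiency, let the r.e. classes $U,V$ represent $x,y$. By Lemma 3.2, choose $V[\eta]\geq HALT$ containing no accumulation point of $V$. Choose cones around the members of $V'$ that are disjoint from each other and from $V[\eta]$.

After shrinking their domains, the reductions between germs map disjoint cones of $U$ into the matched cones of $V$. The remainder of $U$ is empty or a discrete r.e. class. By Theorem 3.1 it reduces to $V[\eta]$. These maps combine to give $U\leq V$. □

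*Claim B.* The order $\mathcal G$ has an infinite antichain.

*Proof of Claim B.* We adapt the argument of [8, Theorem 5.4]. For an r.e. set $X$, let
$$G_X=SEQ\cup\{0^k10^s10^\infty\mid k\text{ enters }X\text{ at step }s\}.$$
Suppose that $\Theta$ witnesses $G_X\sqsubseteq G_Y$. For large $k$, the image of $0^k10^\infty$ is an isolated member of $G_Y$. With oracle $Y$, find a string isolating it. Then find $r$ such that $\Theta$ outputs this string on input $0^k10^r$. By injectivity, $k$ cannot enter $X$ at a step $s\geq r$. Hence $X\leq_TY$.

The Friedberg–Muchnik method gives infinitely many pairwise Turing incomparable r.e. sets [12]. Their germs form an antichain. □

By Claim A we may identify $\mathcal F$ with the finite multisets, and $\mathcal G$ with the elements of size one. The following notions are first-order definable, with numbers represented by sizes.

1. The multiset of $k$ copies of $g$ is the greatest $x$ of size $k$ such that every germ below $x$ is below $g$.
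2. Let $c(x,g)$ be the largest $k$ for which that multiset is below $x$. It counts the entries of $x$ that are at least $g$.
3. Let $top(x)$ be the set of maximal germs below $x$. These are the maximal entries of $x$. For such an entry $g$, the number $c(x,g)$ is its multiplicity.
4. Call $x$ *flat* if no $y\leq x$ of smaller size satisfies $c(y,g)=c(x,g)$ for all $g\in top(x)$.

A non-maximal entry can be deleted without changing these counts. Conversely, any $y\leq x$ with the same counts contains all maximal entries of $x$ with their multiplicities. So $x$ is flat iff all its entries are maximal. In that case
$$\|x\|=\sum_{g\in top(x)}c(x,g).$$

Let $a,b\geq1$. Then $a+b=n$ iff some flat $x$ of size $n$ has exactly two maximal germs, with counts $a$ and $b$. Also, $ab=n$ iff there are flat $x,y$ with
$$top(x)=top(y),\qquad \|x\|=n,\qquad \|y\|=a,$$
such that $c(x,g)=b$ and $c(y,g)=1$ for all $g\in top(x)$. The displayed sum shows that these conditions imply the equations, and Claim B supplies the witnesses. The cases involving zero are immediate.

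Thus true arithmetic is one-one reducible to the theory of $\mathcal R$. The converse holds because $\mathcal R$ has an arithmetical presentation. Myhill's Isomorphism Theorem finishes the proof. □

For arbitrary classes Theorem 4.3 is not available. We instead code graphs with parameters and code sets by pairs of degrees, following the use of exact pairs in [11].

**Theorem 5.3.** *The theory of $\mathcal D$ is recursively isomorphic to true second-order arithmetic.*

**Proof.** Call two classes, or their degrees, *orthogonal* if no infinite class reduces to both.

For each pair $(\Theta,\Xi)$, restrict $\Theta$ to those recursive $f$ for which $\Theta(f)$ is total and $\Xi$ behaves as in Definition 2.1. This gives countably many one-one partial maps on the recursive functions. A *link* is a composition $h'h^{-1}$ of two such maps. List the links as $\lambda_0,\lambda_1,\dots$. If $U$ and $V$ are not orthogonal, some link sends infinitely many members of $U$ into $V$.

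From any infinite class, choose distinct members one at a time. At step $n$, avoid the images and preimages of earlier choices under $\lambda_0,\dots,\lambda_n$. Each link then joins only finitely many pairs of distinct chosen members. Call the resulting subclass *free*. Disjoint subclasses of a free class are orthogonal.

In particular, every infinite class has two incomparable subclasses. So a degree is finite iff the degrees below it form a chain. Finiteness and orthogonality are therefore definable.

*Claim A.* If reductions of $Y$ and $Z$ to one class have images with infinite intersection, then $Y$ and $Z$ are not orthogonal.

*Proof of Claim A.* Let $\Psi_1,\Psi_2$ be the first operators. Form the infinite class of pointwise pairs $\langle f,g\rangle$ with $f\in Y$, $g\in Z$ and $\Psi_1(f)=\Psi_2(g)$. An admissible sequence for $f$ yields one for $\Psi_1(f)$, then one for $g$, and hence one for the pair. So this class is learnable, and projection reduces it to $Y$. By symmetry it reduces to $Z$. □

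*Claim B.* For any infinite classes $U_0,U_1,\dots\in EX$, there are $S,T\in EX$ such that:
1. for each $i$, the classes $U_i,S,T$ have an infinite common lower bound;
2. every infinite common lower bound of $S,T$ is non-orthogonal to some $U_i$.

*Proof of Claim B.* Let $m_i$ be an index of a total learner for $U_i$, and put $s_i=\langle m_i,i,0\rangle$. Consider the $i+2$ numbers $t=\langle m_i,i,a\rangle$ with $1\leq a\leq i+2$. For each $f$, at most $i+1$ of them satisfy $\lambda_k(s_if)=tf$ for some $k\leq i$. Hence one of them, say $t_i$, satisfies
$$\lambda_k(s_if)\neq t_if\quad\text{for all }k\leq i\tag{$*$}$$
for infinitely many $f\in U_i$.

Let $i(n)$ take every value infinitely often. At step $n$, choose $f_n\in U_{i(n)}$ satisfying $(*)$, and put $p_n=s_{i(n)}f_n$ and $q_n=t_{i(n)}f_n$. Require both to be new, and not joined to any earlier $p_j$ or $q_j$ by $\lambda_0,\dots,\lambda_n$ in either direction. This excludes only finitely many choices.

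Let $S=\{p_n\mid n\in\mathbb N\}$ and $T=\{q_n\mid n\in\mathbb N\}$. Both are in $EX$, since the first value names a learner for the rest. The class $\{f_n\mid i(n)=i\}$ proves part 1.

For part 2, let $h,h'$ reduce an infinite class $Z$ to $S,T$, and let $\lambda_k=h'h^{-1}$. For almost all $z\in Z$, we have $h(z)=p_n$ and $h'(z)=q_n$ with the same $n$. Then $i(n)<k$ by $(*)$. So one value $i$ occurs for infinitely many $z$, and this part of $Z$ reduces to $U_i$. □

Given degrees $c,d,p,q$, make the following first-order definitions.

- A *representative* is an infinite degree $a\leq c,p$ with $a\not\leq d$.
- Representatives $a,b$ are *similar* if some $z\leq c,p$ is above both.
- They are *adjacent* if they are not similar and some $z\leq c,q$ is above both.
- A representative $a$ is *tight* if, for every infinite $z\leq a$, there is a representative $b\leq a$ such that no infinite $y\leq b$ is orthogonal to $z$.

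Call the parameters *sound* if similarity is an equivalence relation respected by adjacency, every similarity class has a tight member, and tight members of different similarity classes are orthogonal. Sound parameters define a graph on the similarity classes.

*Claim C.* Every graph on $\mathbb N$ is isomorphic to one defined by sound parameters.

*Proof of Claim C.* Partition an infinite free subclass of $\{0^k10^\infty\mid k\in\mathbb N\}$ into infinite sets $X_0,X_1,\dots$, and put $C_e=X_e\cup\{0^\infty\}$. Then $C_e$ is orthogonal to $C_i\cup C_j$ whenever $e\notin\{i,j\}$.

Let $c,d$ be the degrees of $SEQ,CONST$. Let $p$ be the degree of the sum of $CONST$ and all the $C_e$. Let $q$ be the degree of the sum of $CONST$ and the classes $C_i\cup C_j$, one for each edge $\{i,j\}$. As with finite sums, summands are marked by their first value. Both sums are contained in r.e. classes, so they are learnable.

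By Lemma 2.2, a class $A$ whose degree is a representative has exactly one accumulation point. Some cone around that point reduces to some $C_e$. By orthogonality $e$ is unique, and we call it the *type* of $A$. The rest of $A$, if non-empty, is discrete and below $SEQ$. Hence
$$A\leq C_e\oplus CONST.$$
The right side is itself a representative of type $e$. Comparable representatives have the same type, by continuity. So similarity is equality of type.

If $\{i,j\}$ is an edge, then $(C_i\cup C_j)\oplus CONST$ witnesses adjacency of all representatives of types $i$ and $j$. Conversely, any witness of adjacency has one accumulation point. A cone around it reduces to $C_i\cup C_j$ for some edge $\{i,j\}$. By orthogonality, the two types in question are $i$ and $j$.

Next, $C_e$ is tight. Given an infinite $Z\leq C_e$, let $b$ be the degree of its image together with $0^\infty$. This is a representative below $C_e$, and Claim A shows that no infinite degree below $b$ is orthogonal to $Z$.

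Finally, let $a$ be tight of type $e$, and let $z\leq a$ be infinite. The representative $b$ supplied by tightness has an infinite cone below $C_e$. So $z$ is not orthogonal to $C_e$. Suppose that $z$ is also below a tight representative of type $j\neq e$. Take an infinite $z_1$ below both $z$ and $C_e$. The same argument makes $z_1$ non-orthogonal to $C_j$. This contradicts the orthogonality of $C_e$ and $C_j$. □

For any sound parameters, let a pair $(s,t)$ of degrees *name* those vertices that have a tight member sharing an infinite lower bound with $s$ and $t$.

Every countable set of vertices is named by some pair. For the empty set take $s$ finite. Otherwise, list tight members of its vertices, with repetitions if necessary, and apply Claim B. Part 1 shows that these vertices are named. Part 2 and soundness show that no others are.

Fix a countable graph in which a copy of $(\mathbb N,+,\times)$ is first-order definable (see [6, Section 5.5]), and fix defining formulas. Call sound parameters *correct* if, in their graph, these formulas define a model of Robinson arithmetic in which induction holds for every named set. This is a first-order condition on the parameters, and by Claim C it can be satisfied.

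In any such model the standard numbers form a countable set, which is therefore named. Induction shows that the model is standard. Consequently all its subsets are named. Translate number quantifiers into quantifiers over representatives of its elements, and set quantifiers into quantifiers over pairs of degrees. A sentence of second-order arithmetic is then true iff its translation holds for all correct parameters.

Conversely, classes can be coded by sets of indices, and membership in $EX$ and reducibility are arithmetical in these codes. This gives one-one reductions in both directions, and Myhill's theorem applies. □

## 6. Conclusions

The incomparable pair in [8] reflects an exact boundary. Every r.e. class is above $SEQ$ or below $HALT$, and the same kind of alternative holds for each finite number of accumulation points. No other dichotomy separates infinite r.e. classes. In particular, although completeness requires a dense subclass, for r.e. classes it can be tested entirely with shallow ones.

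The logical complexity of both degree structures is now determined, but several questions about definability remain. We do not know whether the degrees of $FINSUP_m$, for $m\geq1$, are definable in $\mathcal R$, whether $\mathcal R$ is definable in $\mathcal D$, or whether either order has a non-trivial automorphism. We also leave open whether one mind change suffices in Theorem 5.1.
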